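# Semilinear In-Slide Model With Arbitrary Gene Effects: The Local Minimax Price of the Nuisance Parameters

Claude

*Autonomous unpublished manuscript*

The semilinear in-slide model (SLIM) for microarray normalization has one nuisance parameter for every $I$ observations. Fan, Peng, and Huang (2005) showed that these parameters inflate the asymptotic variance of profile least squares by the factor $I/(I-1)$. Under weaker conditions, which require no smoothness of the intensity curve, we construct an estimator whose asymptotic risk is never larger, uniformly over all deterministic arrays of gene effects. Suppose further that, given the intensity, the errors are independent of the linear covariates and have an unknown density with finite Fisher information. We then find the exact local asymptotic minimax bound over arrays with nearly the same local configuration, and show that the estimator attains it. The effects need not be bounded or tight. The bound is given by a Fisher information of their local weak limit, which can be larger or smaller than the classical mixture information. For errors independent of the design, the variance of profile least squares is optimal if and only if the errors are normal and this limit is of Poisson type. For normal errors we also obtain, adaptively, the exact minimax constant over sparse arrays.

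KEY WORDS: Empirical Bayes; Incidental parameters; Local weak convergence; Partial consistency; Semiparametric efficiency; SLIM.

## 1. INTRODUCTION

A cDNA microarray records a log-ratio of two fluorescence intensities for each of thousands of genes. These ratios are distorted by the position and the brightness of each spot, and the distortions must be removed before genes are compared. Fan, Tam, Vande Woude, and Ren (2004) proposed learning them from genes that are spotted more than once. This leads to the model

$$Y_{gi}=\alpha_g+Z_{gi}^T\beta+m(X_{gi})+\varepsilon_{gi},\qquad g=1,\dots,G,\quad i=1,\dots,I.\tag{1}$$

Here $\beta\in\mathbb R^d$ contains the block effects, $m$ is the intensity curve, and the gene effects $\alpha=(\alpha_1,\dots,\alpha_G)$ are unknown constants. The triples $(Z_{gi},X_{gi},\varepsilon_{gi})$ are iid, $I\ge2$ is fixed, and $n=GI\to\infty$. As in Neyman and Scott (1948), the gene effects cannot be estimated consistently.

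Write $\Phi(X)=E(Z|X)$, $U=Z-\Phi(X)$, $\Sigma=EUU^T$, and $\sigma^2=E\varepsilon^2$. Fan, Peng, and Huang (2005, thms. 1 and 2) proved that the profile least squares estimator of $\beta$ is root-$n$ asymptotically normal with covariance

$$\Omega_0=\Sigma^{-1}\Lambda\Sigma^{-1},\qquad \Lambda=E(\varepsilon^2UU^T)+\frac{\sigma^2}{I-1}\Sigma.\tag{2}$$

They assumed a twice differentiable $m$ and a regular design density. For homoscedastic errors, $\Omega_0=\{I/(I-1)\}\sigma^2\Sigma^{-1}$. Each gene effect thus costs one observation, and they argued that no lower price is possible.

Model (1) is also a partially linear panel model. Baltagi and Li (2002) and Su and Ullah (2006) studied estimators that eliminate the effects. You, Zhou, and Zhou (2010) gained precision by weighting under heteroscedastic error components, and Huang, Lee, and Ullah (2020) by combining fixed-effects and random-effects estimators. Without gene effects, Cuzick (1992) showed how to adapt to an unknown error law.

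The closest earlier work uses the information between groups, an idea that goes back to Yates (1940). Kiefer and Wolfowitz (1956) treated incidental parameters as a sample from an unknown law, and Park, Sickles, and Simar (1998) constructed efficient estimators in linear panel models of this kind. For deterministic parameters, Bickel and Klaassen (1986), Pfanzagl (1993), and Strasser (1996) examined the benchmark obtained by taking their empirical distribution as the mixing law. We call this benchmark the *mixture information*.

The difficulty is that (2) holds for every $\alpha\in\mathbb R^G$, however widely the effects are spread. In that generality the mixture information is not the right answer. For some arrays it cannot be attained locally uniformly, and for others it can be exceeded.

We show that the answer is determined by the configuration of the effects as seen from a randomly chosen gene. A single estimator is never worse than (2), under weaker conditions than those of Fan et al. (2005). When $\varepsilon$ is independent of $Z$ given $X$ and has finite Fisher information, this estimator is locally asymptotically minimax at every limiting configuration. For arrays whose empirical distribution converges weakly, the bound is the familiar mixture bound. To our knowledge, the bound for general arrays, its attainment, and the characterization of the arrays that force the factor $I/(I-1)$ are new.

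Section 2 defines the estimator and gives its asymptotic properties. Section 3 gives the matching lower bound and evaluates the price of the nuisance parameters. Examples appear in Section 4 and a discussion in Section 5. Conditions and proofs are in the Appendix.

## 2. THE ESTIMATOR AND ITS ASYMPTOTIC PROPERTIES

### 2.1 The Estimator

We write $j=(g,i)$ for the index of an observation. Let $q=\lceil\log n\rceil$ and $k=\lceil\exp\sqrt{\log n}\,\rceil$. Sort the $X_j$, breaking ties at random, and cut them into consecutive bins of prescribed sizes between $k$ and $2k$. Let $\mathbf S$ be the projection that averages within bins, and define

$$(\mathbf Dy)_{gi}=y_{gi}-\frac1{I-1}\sum_{i'\ne i}y_{gi'},\qquad \mathbf T=\mathbf I-\mathbf{SD},$$

$$\widehat{\mathbf U}=(\mathbf I-\mathbf S)\mathbf Z,\qquad r(b)=\mathbf T(\mathbf Y-\mathbf Zb).$$

The residual $r(b)$ is corrected for intensity but still contains the gene effects.

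Our instruments describe how the residuals of one gene sit among those of the others. Let $K(x)=1/(1+x^2)$. For $r\in\mathbb R^n$, let $r_g\in\mathbb R^I$ be the part belonging to gene $g$ and $\bar r_g$ its mean, and put

$$P_{hg}=(X_h,\ r_h-\bar r_g\mathbf 1)\in\mathbb R^{2I},\qquad N_g=\sum_{h=1}^GK(\bar r_h-\bar r_g).$$

Attach to gene $g$ the countable list

$$\text{the entries of }P_{gg},\qquad \frac1{N_g},\qquad \frac1{N_g}\sum_{h=1}^GK(\bar r_h-\bar r_g)\phi(P_{hg}),\tag{3}$$

where $\phi$ ranges over the sines and cosines of rational linear forms on $\mathbb R^{2I}$.

An *instrument* $F_{gi}(r)$ is $1\{i=i_0\}$ times the sine or cosine of a rational linear combination of finitely many items of (3), for some $i_0\le I$. With $\partial_l=\partial/\partial r_l$, divide each instrument by a constant so that

$$|F_j|+\sum_l|\partial_lF_j|+\sum_{l,l'}|\partial_l\partial_{l'}F_j|\le1.\tag{4}$$

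By Lemma A.2, this constant need not depend on $G$ or on the data. Fix an enumeration of the instruments. Let $\mathbf F_j(r)\in\mathbb R^q$ contain the first $q$ of them, and let $\mathbf F_j^c=\mathbf F_j-\sum_lS_{jl}\mathbf F_l$.

*Step 1.* Compute a pilot estimate $\tilde\beta$ by solving $\widehat{\mathbf U}^T\mathbf Dr(b)=0$.

*Step 2.* Let $M(b)=n^{-1}\sum_j\mathbf F_j\{r(b)\}\otimes\widehat U_j$. At $b=\tilde\beta$, evaluate

$$\widehat B=-\frac{\partial M}{\partial b^T},\qquad \widehat Q=\frac1n\sum_j\mathbf F_j^c\mathbf F_j^{cT}\otimes\widehat U_j\widehat U_j^T.$$

*Step 3.* Set

$$\widehat J=\widehat B^T(\widehat Q+\mathbf I/q)^{-1}\widehat B,\qquad \widehat W=\widehat J^{-1}\widehat B^T(\widehat Q+\mathbf I/q)^{-1},\qquad \widehat\Omega=\widehat W\widehat Q\widehat W^T.$$

*Step 4.* With $\tilde\eta=\mathbf Y-\mathbf Z\tilde\beta$, compute

$$\widehat\chi=\frac1G\sum_g\widehat U_{g1}^T\widehat U_{g2}\exp\{-(X_{g1}-X_{g2})^2-(\tilde\eta_{g1}-\tilde\eta_{g2})^2\},$$

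and put $\widehat\beta=\tilde\beta+\widehat WM(\tilde\beta)\,1\{\widehat\chi\le1/q\}$.

Generalized inverses are used if necessary. Adaptation through a growing list of moment conditions follows Newey (1988). Step 4 is a specification check in the manner of Bierens (1982); it returns the pilot when nonlinear instruments are invalid.

### 2.2 Local Profiles and Information

Write $\mu(\phi)=\int\phi\,d\mu$. A *view* is a pair $(w,\mu)$, where $w\in[0,1]$ and $\mu$ is a measure on $\mathbb R$ with $\mu(K)=1$. If $w>0$, we require $\mu/w$ to be a counting measure with a point at $0$, called the root. Views converge when $w$ converges and the probability measure $K\mu$ converges weakly. The value $w=0$ describes an infinitely crowded neighborhood.

The view from gene $g$ is

$$w_g=\Big\{\sum_hK(\alpha_h-\alpha_g)\Big\}^{-1},\qquad \mu_g=w_g\sum_h\delta_{\alpha_h-\alpha_g}.$$

The *profile* $\pi_\alpha$ is the empirical distribution of these $G$ views. A *limit profile* is a weak limit of profiles along some sequence with $G\to\infty$. This is a version of the local weak convergence of Benjamini and Schramm (2001). By Lemma A.1, **every sequence of arrays has a subsequence whose profiles converge**.

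Given a law $\pi$ on views, draw $(w,\mu)\sim\pi$. Independently draw a mark $(X_0,\varepsilon_0)$, consisting of $I$ copies of $(X,\varepsilon)$. A point $a$ with mark $(X_h,\varepsilon_h)$ is observed as

$$P_h=\big(X_h,\ \varepsilon_h+(a-\bar\varepsilon_0)\mathbf 1\big).\tag{5}$$

Its *position* is $a+\bar\varepsilon_h-\bar\varepsilon_0$, and $K(P_h)$ means $K$ evaluated at this position. Let $P_0$ correspond to $a=0$ and the mark $(X_0,\varepsilon_0)$. Define a measure $\tilde\mu$ as follows.

- If $w>0$, give the other points of $\mu/w$ independent marks and set $\tilde\mu=w\sum_h\delta_{P_h}$, including the root.
- If $w=0$, let $\tilde\mu$ be the image under (5) of the product of $\mu$ and the law of a mark.

The *observed view* is

$$O=\big(P_0,\ w/\tilde\mu(K),\ \tilde\mu/\tilde\mu(K)\big).$$

Let $\rho_{0i}$ be the location score of $\varepsilon_{0i}$ given $X_{0i}$, and let $\Sigma(X)=E(UU^T|X)$. The information of $\pi$ is

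$$J(\pi)=\frac1I\sum_{i=1}^IE\{\Sigma(X_{0i})\psi_i^2\},\qquad \psi_i=E(\rho_{0i}\mid O).\tag{6}$$

A related specific Fisher information for stationary point processes appears in the optimal transport theory of Erbar, Huesmann, Jalowy, and Müller (2023).

### 2.3 Asymptotic Properties

Throughout, $\ell\ge0$ is a bounded continuous loss with convex symmetric sublevel sets, and $\bar\ell(\Omega)$ is its mean under $N(0,\Omega)$. Matrix inequalities are in the positive semidefinite order.

**Theorem 1.** (a) Under Conditions 1–3 in the Appendix,

$$\limsup_{G\to\infty}\ \sup_{\alpha\in\mathbb R^G}E\,\ell\{\sqrt n(\widehat\beta-\beta)\}\le\bar\ell(\Omega_0).$$

(b) Under Conditions 1–4, along every sequence of arrays with $G\to\infty$,

$$\sqrt n\,\widehat\Omega^{-1/2}(\widehat\beta-\beta)\xrightarrow{D}N(0,\mathbf I).$$

If $\pi_\alpha\to\pi$, then $J(\pi)^{-1}\le\Omega_0$ and

$$\widehat\Omega\le J(\pi)^{-1}+o_p(1),\qquad \limsup E\,\ell\{\sqrt n(\widehat\beta-\beta)\}\le\bar\ell\{J(\pi)^{-1}\}.$$

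Both parts remain true if $\beta$ varies with $G$ and $m$ is replaced by functions converging uniformly to $m$.

Conditions 1–3 follow from those of Fan et al. (2005). They allow $m$ to be any bounded measurable function and do not require $X$ to have a density. Condition 4 is an additional restriction on the errors. Example 3 explains why the variance statement has to be an inequality.

## 3. THE PRICE OF THE NUISANCE PARAMETERS

An estimator can always be tuned to one particular array, so a lower bound must refer to a set of arrays. For an estimator $\check\beta$ and $\mathcal A\subset\mathbb R^G$, let

$$\mathrm{Risk}_G(\check\beta;\mathcal A,c)=\sup E_{\alpha,\beta',m'}\,\ell\{\sqrt n(\check\beta-\beta')\}.$$

The supremum is over $\alpha\in\mathcal A$, $|\beta'-\beta|\le c/\sqrt n$, and all $m'$ such that $m'-m$ is a polynomial bounded by $c/\sqrt n$ on the range of $X$. For a set $\mathcal N$ of profiles, write $\mathcal A(\mathcal N)=\{\alpha:\pi_\alpha\in\mathcal N\}$.

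**Theorem 2.** Assume Conditions 1–4, and let $\pi$ be a limit profile. For every neighborhood $\mathcal N$ of $\pi$ and every estimator $\check\beta$, even one that knows $\pi$ and the law of $(Z,X,\varepsilon)$,

$$\lim_{c\to\infty}\liminf_{G\to\infty}\mathrm{Risk}_G\{\check\beta;\mathcal A(\mathcal N),c\}\ge\bar\ell\{J(\pi)^{-1}\}.$$

The estimator $\widehat\beta$ attains this bound:

$$\inf_{\mathcal N}\lim_{c\to\infty}\limsup_{G\to\infty}\mathrm{Risk}_G\{\widehat\beta;\mathcal A(\mathcal N),c\}=\bar\ell\{J(\pi)^{-1}\}.$$

We can now decide when the factor $I/(I-1)$ is necessary. Say that $\pi$ is of *Poisson type* if both of the following hold.

- Given $w>0$, the configuration $\mu/w-\delta_0$ is a homogeneous Poisson process with a possibly random intensity in $[0,\infty)$.
- Given $w=0$, the measure $\mu$ is a multiple of Lebesgue measure.

Put $\tau^2=\sigma^2/I$.

**Theorem 3.** Assume Conditions 1–4 with $\varepsilon$ independent of $(Z,X)$, and let $\pi$ be a limit profile.

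(a) If $\varepsilon$ is normal, then

$$J(\pi)^{-1}=\frac{I}{I-\kappa(\pi)}\,\sigma^2\Sigma^{-1},\qquad \kappa(\pi)=\frac{E\,\mathrm{var}(\bar\varepsilon_0\mid O)}{\tau^2}\in[0,1].$$

(b) In general, $J(\pi)^{-1}$ is a scalar multiple of $\{I/(I-1)\}\sigma^2\Sigma^{-1}$. The multiple equals one if $\varepsilon$ is normal and $\pi$ is of Poisson type. In every other case it is strictly less than one.

With normal errors, a gene effect therefore costs $\kappa(\pi)$ observations. The price of one full observation is the worst case over all arrays.

In their rejoinder, Fan et al. (2005) suggested exploiting the fact that few genes are differentially expressed. The next result gives the exact gain, and its statement does not involve profiles. Let $\mathcal A_\delta$ be the set of arrays with at most $\delta G$ nonzero entries, of arbitrary sizes. For a distribution $H$, with $a\sim H$ and $\zeta\sim N(0,1)$ independent, define

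$$\kappa_H=\tau^{-2}E\,\mathrm{var}(a\mid a+\tau\zeta),\qquad \kappa^*(\delta)=\sup\{\kappa_H:H\{0\}\ge1-\delta\}.$$

**Theorem 4.** Assume Conditions 1–3 with $\varepsilon$ normal and independent of $(Z,X)$. For every $\delta\in(0,1)$ and every estimator $\check\beta$,

$$\lim_{c\to\infty}\liminf_{G\to\infty}\mathrm{Risk}_G(\check\beta;\mathcal A_\delta,c)\ \ge\ \bar\ell\Big\{\frac{I\,\sigma^2\Sigma^{-1}}{I-\kappa^*(\delta)}\Big\}\ =\ \lim_{c\to\infty}\limsup_{G\to\infty}\mathrm{Risk}_G(\widehat\beta;\mathcal A_\delta,c).$$

The number $\kappa^*(\delta)$ is the minimax risk for a sparse normal mean. It is asymptotic to $2\delta\log(1/\delta)$ as $\delta\to0$ (see Donoho and Johnstone 1994). The estimator does not use $\delta$.

## 4. EXAMPLES

Let $H_G$ be the empirical distribution of $\alpha$. Statements about $\kappa$ refer to normal errors independent of the design. For such errors, the mixture information corresponds to the price $\kappa_{H_G}$.

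*Example 1 (Tight arrays).* Suppose $H_G\to H$ weakly. In the limit $w=0$, and $\mu$ is proportional to $H$ translated by $-a$, where $a\sim H$. A finite measure determines its own translation, so $O$ is equivalent to $(X_0,a\mathbf 1+\varepsilon_0)$. Hence (6) is the mixture information, and $\kappa(\pi)=\kappa_H$. This is less than one by Theorem 3.

If only $o(G)$ effects are nonzero, then $\psi_i=\rho_{0i}$ and the effects cost nothing. For normal errors and $I=2$, this halves the variance (2).

*Example 2 (Separated groups).* Let each of the values $G,2G,\dots,(G/s)G$ be taken by exactly $s$ genes, with $s$ fixed. The observed view reveals only the differences among the $s$ mean errors of a group, so $\kappa(\pi)=1/s$. In contrast, rounding to the nearest atom shows that $\kappa_{H_G}\to0$. By Theorem 2, the mixture information cannot be attained locally uniformly.

*Example 3 (A lattice).* Let $\alpha_g=sg$ for a fixed $s>0$, and put $\xi=\bar\varepsilon_0-E(\bar\varepsilon_0\mid\bar\varepsilon_0\bmod s)$. Then $\kappa_{H_G}\to E\xi^2/\tau^2>0$.

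Modulo $s$, the observed positions in a long interval have a limiting wrapped normal distribution centered at $-\bar\varepsilon_0$. Thus $O$ determines $\bar\varepsilon_0\bmod s$. For a continuous compactly supported $\phi$, it also determines

$$T_\phi=\sum_{h\ne0}\phi(sh+\bar\varepsilon_h-\bar\varepsilon_0).$$

Let $\gamma$ be the $N(0,\tau^2)$ density. Then $E(T_\phi\mid\bar\varepsilon_0)$ is an $s$-periodic function minus $(\phi*\gamma)(-\bar\varepsilon_0)$. Letting $\phi(y)\to y$ with $|\phi(y)|\le|y|$ gives $E(T_\phi\xi)\to E\xi^2>0$. Some $T_\phi$ is therefore correlated with $\xi$, and

$$\kappa(\pi)<\lim\kappa_{H_G}.$$

Here $\widehat\beta$ is strictly more precise than an estimator attaining the mixture bound.

As $s\to\infty$, these prices tend to $0$, whereas the profiles tend to that of an isolated point, whose price is $1$. Letting $s$ grow slowly with $G$ shows that no estimator can have limit law exactly $N\{0,J(\pi)^{-1}\}$ along all sequences with convergent profiles.

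## 5. DISCUSSION

The gain over profile least squares comes from comparisons between genes. It relies on the effects being constants unrelated to the random design, as in the formal setting of Fan et al. (2005). If they may depend on $Z$, our theorems do not apply, whereas within-gene estimators remain valid.

The results are uniform in $\alpha$, but the law of $(Z,X,\varepsilon)$ is held fixed. The optimality in Theorem 2 is relative to neighborhoods of profiles, which ignore gene labels, the origin, and very long range structure. The instruments and tuning constants were chosen for the proofs, and we make no claim about finite-sample performance.

## APPENDIX: PROOFS

We use the following conditions.

1. The $(Z_j,X_j,\varepsilon_j)$ are iid with a fixed law, and $\alpha$ is deterministic. The vector $Z$ is bounded, $X$ lies in a compact interval, and $m$ is bounded and measurable.
2. The function $\Phi$ is Hölder continuous with exponent $\nu\in(1/2,1]$, and $\Sigma$ is nonsingular.
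3. $E(\varepsilon|Z,X)=0$, $E(\varepsilon^2|Z,X)$ is bounded, and $\sigma^2>0$.
4. Given $X$, the error is independent of $Z$ and has an absolutely continuous density $f(\cdot|X)$. The score $\rho=-(f'/f)(\varepsilon|X)$ satisfies $E\rho^2<\infty$.

We also use three standard results.

- *Anderson's lemma.* The function $\bar\ell(\Omega)$ is nondecreasing in $\Omega$.
- *Loss of information.* Differentiability in quadratic mean is preserved when only a function of the data is observed, and the new score is the conditional expectation of the old one (Le Cam and Yang 1988).
- *The Hájek–Le Cam theorems.* Consider a locally asymptotically normal model with nonsingular information $J$. The limit law of a regular estimator has $N(0,J^{-1})$ as a convolution factor, and the local asymptotic minimax risk of any estimator is at least $\bar\ell(J^{-1})$ (van der Vaart and Wellner 1996, sec. 3.11).

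Constants $C$ do not depend on $G$ or $\alpha$. The Euclidean or Frobenius norm is $\|\cdot\|$, and $\|\cdot\|_1$ is the sum of absolute entries. Put $R_{gi}=\alpha_g+\varepsilon_{gi}$ and $e=\mathbf D\varepsilon$. The translate of a measure $\mu$ by $-x$ is $\mu^x$. We have

$$K(x+y)\le2(1+y^2)K(x).\tag{A.1}$$

Because $K\ge1/2$ on $[-1,1]$, any numbers $a_1,\dots,a_G$ and any interval $A$ of length one satisfy

$$\sum_{g:\,a_g\in A}\Big\{\sum_hK(a_h-a_g)\Big\}^{-1}\le2.\tag{A.2}$$

The identity in the first lemma is a form of the mass transport principle (see Aldous and Lyons 2007).

**Lemma A.1.** The set of profiles is relatively compact. Under a limit profile, $E\mu(A)\le2$ for every open interval $A$ of length one. Moreover,

$$E\int F(w,\mu,x)\,\mu(dx)=E\int F(w,\mu^x,-x)\,\mu(dx)\tag{A.3}$$

for every measurable $F\ge0$ that is homogeneous of degree $-1$ in $(w,\mu)$.

*Proof.* Under $\pi_\alpha$, (A.2) gives

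$$E\mu(A)=G^{-1}\sum_h\ \sum_{g:\,\alpha_h-\alpha_g\in A}w_g\le2.$$

Hence the expected mass of $K\mu$ outside $[-t,t]$ is at most $C/t$. This proves tightness, since the views form a closed set of pairs $(w,K\mu)$. The bound on $E\mu(A)$ passes to limits by lower semicontinuity.

Under $\pi_\alpha$, homogeneity shows that both sides of (A.3) equal $G^{-1}\sum_{g,h}F(1,\mu_g/w_g,\alpha_h-\alpha_g)$. Write $F=F_0\{(w,\mu)/\mu(K),x\}/\mu(K)$. Suppose $F_0$ is bounded, continuous, and zero for large $|x|$. By (A.1), both integrals in (A.3) are then bounded continuous functions of the view, so the identity passes to the limit. Such $F_0$ determine the two measures defined by the two sides.

**Lemma A.2.** The normalization (4) is possible. For each fixed finite linear combination $F$ of instruments, the maps $(X,r)\mapsto(F_j)_j$ and $(X,r)\mapsto(\partial_jF_j)_j$ are Lipschitz for $\|\cdot\|_1$, uniformly in $G$.

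*Proof.* Let $\omega_{gh}=K(\bar r_h-\bar r_g)/N_g+1\{h=g\}$. Then $\sum_h\omega_{gh}=2$, and (A.2) gives $\sum_g\omega_{gh}\le C$.

Since $|K'|+|K''|\le CK$, the quotient and chain rules give two bounds. A derivative of $F_{gi}$ in a variable of gene $h$ is at most $C\omega_{gh}$ in absolute value. A second derivative in variables of genes $h$ and $h'$ is at most $C(\omega_{gh}\omega_{gh'}+\omega_{gh}1\{h=h'\})$. Summing over $h,h'$ gives (4). Summing over $g$, with $h'=g$ in the second bound, gives the Lipschitz property.

**Lemma A.3.** Under Conditions 1–3, the following hold, where functions of $X$ are identified with their vectors of values.

(a) $\|(\mathbf I-\mathbf S)\Phi\|_1=O(\sqrt n/k)$. Each of $\|\widehat{\mathbf U}-\mathbf U\|^2$, $\|\mathbf{SDU}\|^2$, and $\|\mathbf Se\|^2$ is $O_p(n/k)$.

(b) For bounded measurable $\phi$, $\|(\mathbf I-\mathbf S)\phi\|^2=o_p(n)$.

(c) With $\bar m=n^{-1}\sum_jm(X_j)$, both $\|\mathbf Tm-\bar m\mathbf 1\|^2$ and $\|r(\beta)-R-\bar m\mathbf 1\|^2$ are $o_p(n)$.

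(d) Let $\mathcal G$ be a $\sigma$-field containing the $X_j$ and the tie-breakers. Suppose that, given $\mathcal G$, the $U_j$ are independent with mean zero and covariances $\Sigma_j$. If $\mathbf A$ is $\mathcal G$-measurable with absolute row sums at most $2$, then

$$E\Big\|\frac1n\widehat{\mathbf U}^T\mathbf{ATZ}-\frac1n\sum_jA_{jj}\Sigma_j\Big\|\le\frac Ck.$$

*Proof.* (a) There are at most $n/k$ bins, and their lengths have a bounded sum. By concavity,

$$\|(\mathbf I-\mathbf S)\Phi\|_1\le Ck(n/k)^{1-\nu}=O(\sqrt n/k).$$

Given the $X_j$, the expected squared norms of $\mathbf{SU}$, $\mathbf{SDU}$, and $\mathbf{SD}\varepsilon$ are at most $C\operatorname{tr}\mathbf S\le Cn/k$.

(b) The argument in (a) covers Lipschitz $\phi$. Such functions are dense in $L^2(P_X)$, and $\mathbf I-\mathbf S$ is a contraction.

(c) Let $v=m-\bar m\mathbf 1$, and let $\Pi$ be the cyclic shift within each gene. Then

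$$\mathbf Tm-\bar m\mathbf 1=(\mathbf I-\mathbf S)m+\frac1{I-1}\sum_{s=1}^{I-1}\mathbf S\Pi^sv.$$

The first term is handled by (b). Write $(\Pi^sv)_j=v_{j'}$, so that $\|\mathbf S\Pi^sv\|^2=\sum_{j,l}S_{jl}v_{j'}v_{l'}$. The terms in which $j,l,j',l'$ are not all distinct contribute $O(n/k)$.

For any other term, condition on the order statistics and on the ranks of $j$ and $l$; this fixes $S_{jl}$. The pair $(v_{j'},v_{l'})$ is then drawn without replacement from $n-2$ bounded numbers whose sum is $O(1)$. Its product has mean $O(1/n)$. As $\sum S_{jl}=n$, we obtain $E\|\mathbf S\Pi^sv\|^2=O(n/k)$.

Finally, $r(\beta)=R+\mathbf Tm-\mathbf Se$. A uniformly vanishing change of $m$ does not affect these conclusions.

(d) The entries of $\mathbf{ATZ}$ are bounded, so by (a) we may replace $\widehat{\mathbf U}$ by $(\mathbf I-\mathbf S)\mathbf U$. The matrix $\mathbf A'=(\mathbf I-\mathbf S)\mathbf{AT}$ has bounded absolute row sums. Given $\mathcal G$, the matrix $\mathbf U^T\mathbf A'(\mathbf U+\Phi)$ has mean $\sum_jA'_{jj}\Sigma_j$. Its entries have variance at most $C(\|\mathbf A'\|^2+\|\mathbf A'\Phi\|^2)\le Cn$.

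Now $\mathbf A'-\mathbf A=-\mathbf{SA}-(\mathbf I-\mathbf S)\mathbf{ASD}$. We have $\sum_j|(\mathbf{SA})_{jj}|\le k^{-1}\sum_{l,j}|A_{lj}|$, and the entries of $\mathbf{SD}$ are at most $2/k$ in absolute value. Hence $\sum_j|A'_{jj}-A_{jj}|\le Cn/k$.

**Lemma A.4.** Under Conditions 1–3, $\tilde\beta$ does not depend on $\alpha$, and $\sqrt n(\tilde\beta-\beta)\xrightarrow{D}N(0,\Omega_0)$.

*Proof.* The matrix $\mathbf{DT}$ removes the gene effects. Lemma A.3(d) gives $n^{-1}\widehat{\mathbf U}^T\mathbf{DTZ}\to\Sigma$ in probability. It remains to study $\widehat{\mathbf U}^T\mathbf{DT}(m+\varepsilon)$.

Given the $X_j$, the vector $\mathbf U^T(\mathbf I-\mathbf S)\mathbf{DT}m$ is centered, with variance at most $C\|\mathbf{DT}m\|^2=o_p(n)$. The corresponding term in $\Phi$ is $O(\sqrt n/k)$. Next,

$$\mathbf T^T\mathbf D\widehat{\mathbf U}-\mathbf{DU}=\mathbf T^T\mathbf D(\widehat{\mathbf U}-\mathbf U)-\mathbf{DSDU}$$

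has squared norm $O_p(n/k)$. Conditioning on the design therefore gives

$$\widehat{\mathbf U}^T\mathbf{DT}(m+\varepsilon)=\sum_jU_je_j+o_p(\sqrt n).$$

The sums $\sum_iU_{gi}e_{gi}$ are iid and centered. Given the design, $E(e_{gi}e_{gi'})$ is a sum of functions of single observations, so the cross terms in their covariance vanish. That covariance is thus $I\,E(U_jU_j^Te_j^2)=I\Lambda$, and the central limit theorem applies.

For a finite view, the items of (3) at $r=R$ are functions of the observed view of gene $g$. The same formulas make sense for every $O$. A linear combination $F$ of instruments thus defines bounded functions $F_1(O),\dots,F_I(O)$.

**Lemma A.5.** Assume Conditions 1–4 and $\pi_\alpha\to\pi$. For each fixed finite linear combination $F$ of instruments, evaluated at $r(\beta)$,

$$\frac1n\sum_j\Sigma(X_j)(2\partial_jF_j-F_j^2)\xrightarrow{P}J(\pi)-\frac1I\sum_iE\big[\Sigma(X_{0i})\{F_i(O)-\psi_i\}^2\big].$$

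*Proof.* Instruments do not change when a constant is added to $r$. By Lemmas A.2 and A.3(c), we may therefore replace $r(\beta)$ by $R$. Resampling the mark of gene $h$ then changes the sum by at most $C(1+\|\varepsilon_h-\varepsilon_h'\|_1)$. By the Efron–Stein inequality, the average has variance $O(1/n)$. Integration by parts in $\varepsilon_j$ shows that its mean is

$$I^{-1}\sum_iE_{\pi_\alpha}\big[\Sigma(X_{0i})\{2\rho_{0i}F_i(O)-F_i(O)^2\}\big].$$

With $\pi$ in place of $\pi_\alpha$, this is the asserted limit.

By Skorokhod representation and dominated convergence, it suffices to fix the mark of the root and to consider finite views $(w_G,\mu_G)\to(w,\mu)$. We must show joint convergence in law of $\tilde\mu_G(K\phi)$ for finitely many bounded continuous $\phi$, including $\phi=1$.

By (A.1), the points with $|a|>t$ contribute at most $C\int_{|a|>t}K\,d\mu_G$ in mean. This is uniformly small for large $t$, and the same holds for $\mu$. Choose $t$ with $\mu\{-t,t\}=0$.

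If $w>0$, the number of points in $[-t,t]$ is eventually constant and their locations converge, so we may give them the same marks. If $w=0$, their contribution has variance at most $Cw_G\mu_G[-t,t]\to0$, and its mean converges to the required integral.

### Proof of Theorem 1

It suffices to argue along an arbitrary sequence of arrays, passing to subsequences when needed.

*The specification check.* Put $\eta=m(X)+\varepsilon$. By Lemmas A.3(a) and A.4, $\widehat\chi=\chi+O_p(k^{-1/2})$, where

$$\chi=E\big[U_1^TU_2\exp\{-(X_1-X_2)^2-(\eta_1-\eta_2)^2\}\big]=\int\big\|E\,U\exp\{\mathrm i(sX+t\eta)\}\big\|^2\,dN(0,2\mathbf I)(s,t).$$

Thus $\chi=0$ exactly when $E(U|X,\varepsilon)=0$, a property that does not involve $m$. If $\chi>0$, it stays bounded away from zero under a uniformly vanishing change of $m$. Then $\widehat\beta=\tilde\beta$ with probability tending to one, and (a) follows from Lemma A.4.

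From now on assume $E(U|X,\varepsilon)=0$, as Condition 4 implies. The indicator in Step 4 then equals one with probability tending to one.

*The information in the instruments.* Let $\mathcal G$ be generated by all $X_j$, all $\varepsilon_j$, and the tie-breakers. Then $r(\beta)$ is $\mathcal G$-measurable and Lemma A.3(d) applies. With all instruments evaluated at $r(\beta)$, put

$$B=\frac1n\sum_j\partial_j\mathbf F_j\otimes\Sigma_j,\qquad Q=\frac1n\sum_j\mathbf F_j^c\mathbf F_j^{cT}\otimes\Sigma_j.$$

Define $J_n$, $W$, and $\Omega_n$ from $B$ and $Q$ as in Step 3. Whenever $J_n$ is invertible, $\Omega_n\le J_n^{-1}$.

Completing the square gives $J_n\ge\Theta^TB+B^T\Theta-\Theta^T(Q+\mathbf I/q)\Theta$ for any $qd\times d$ matrix $\Theta$. Let $F=c^T\mathbf F$ be a fixed finite linear combination of instruments, and take $\Theta=c\otimes A$ for a fixed $d\times d$ matrix $A$. Then

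$$J_n\ge A^TB_F+B_FA-A^TQ_FA-o(1),\tag{A.4}$$

where $B_F=n^{-1}\sum_j\partial_jF_j\,\Sigma_j$ and $Q_F=n^{-1}\sum_j(F_j^c)^2\Sigma_j$.

First take $F_j=s\sin\{(\mathbf Dr)_j/s\}$ for an integer $s$. By Lemma A.3, in probability,

$$B_F\to E\{U_jU_j^T\cos(e_j/s)\},\qquad n^{-1}\|F-e\|^2\to E\{s\sin(e_j/s)-e_j\}^2.$$

Also $\|F^c-e\|\le\|F-e\|+\|\mathbf Se\|$. Letting $n\to\infty$ and then $s\to\infty$, we get $B_F\to\Sigma$ and $Q_F\to\Lambda$. With $A=\Lambda^{-1}\Sigma$, (A.4) yields

$$J_n\ge\Omega_0^{-1}-o_p(1).\tag{A.5}$$

Next assume Condition 4 and $\pi_\alpha\to\pi$, so that $\Sigma_j=\Sigma(X_j)$. By Lemma A.3(b), these matrices may be replaced by their bin averages. Centering reduces the sum of squares in each bin, so

$$Q_F\le n^{-1}\sum_jF_j^2\,\Sigma(X_j)+o_p(1).$$

The items of (3) generate the $\sigma$-field of $O$. By uniqueness of characteristic functions, rational trigonometric polynomials in finitely many of them are dense in the square-integrable functions of $O$. We may thus choose $F_i(O)$ arbitrarily close to $\psi_i$ for every $i$. Lemma A.5 and (A.4) with $A=\mathbf I$ give

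$$J_n\ge J(\pi)-o_p(1).\tag{A.6}$$

The variables $X_{0i}$ and $e_{0i}$ are functions of $O$. Since $E(\rho|X)=0$ and $E(\rho\varepsilon|X)=1$,

$$E\{\Sigma(X_{0i})\psi_ie_{0i}\}=\Sigma,\qquad E\{\Sigma(X_{0i})e_{0i}^2\}=\Lambda.\tag{A.7}$$

The matrix Cauchy–Schwarz inequality now gives $J(\pi)\ge\Omega_0^{-1}$.

*The expansion.* By (4), the entries of $\widehat B$ and $\widehat Q$ are bounded and are Lipschitz in $b$, with a common constant. At $b=\beta$, each block of $\widehat B$ has the form in Lemma A.3(d), with $A_{jl}=\partial_lF_j$. In $\widehat Q$, replacing $\widehat U_j$ by $U_j$ costs $O_p(k^{-1/2})$ uniformly over entries. Replacing $U_jU_j^T$ by $\Sigma_j$ then costs $O(n^{-1/2})$ per entry in $L^2$. Hence

$$\|\widehat B-B\|+\|\widehat Q-Q\|=O_p(qk^{-1/2}).$$

The regularized inverses have operator norm at most $q$. Together with (A.5), this gives $\|W\|=O_p(q^C)$ and

$$\|\widehat J-J_n\|+\|\widehat W-W\|+\|\widehat\Omega-\Omega_n\|=O_p(q^Ck^{-1/2}).$$

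Taylor's formula, (4), and Lemma A.3(a) give

$$\sqrt n\,M(\tilde\beta)=n^{-1/2}\sum_j\mathbf F_j^c\otimes U_j-\widehat B\sqrt n(\tilde\beta-\beta)+O_p(q/k).$$

The first term on the right is $O_p(\sqrt q)$. Because $\widehat W\widehat B=\mathbf I$ with probability tending to one, and $k$ grows faster than every power of $q$,

$$\sqrt n(\widehat\beta-\beta)=n^{-1/2}\sum_jW(\mathbf F_j^c\otimes U_j)+o_p(1).$$

Given $\mathcal G$, the summands are independent and centered, with total covariance $\Omega_n$. Their third absolute moments sum to $O_p(q^Cn^{-1/2})$. The conditional characteristic function of the sum is therefore $\exp(-t^T\Omega_nt/2)+o_p(1)$.

By (A.5), $\Omega_n$ is tight. Along any subsequence on which it converges in law,

$$\big(\sqrt n(\widehat\beta-\beta),\ \widehat\Omega\big)\xrightarrow{D}\big(\Omega_\infty^{1/2}\zeta,\ \Omega_\infty\big),$$

with $\zeta\sim N(0,\mathbf I)$ independent of $\Omega_\infty$. Almost surely $\Omega_\infty\le\Omega_0$, and $\Omega_\infty\le J(\pi)^{-1}$ when (A.6) applies. This proves the bound on $\widehat\Omega$, and Anderson's lemma gives both risk bounds.

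*Studentization.* It remains to show, under Condition 4, that $\Omega_\infty$ is almost surely nonsingular. With $\alpha$ and $m$ known, (1) is an iid model that is differentiable in quadratic mean. Its information is $E(ZZ^T\rho^2)\ge\Omega_0^{-1}$.

Outside a design event of vanishing probability, $\widehat\beta-\beta$ does not depend on $\beta$, so $\widehat\beta$ is regular in this model. By the convolution theorem, $\Omega_\infty^{1/2}\zeta$ has a bounded density. It thus lies in the centered ball of radius $t$ with probability $O(t^d)$. Since $\Omega_\infty\le\Omega_0$, for $t\le1$ that probability is at least $C^{-1}t^{d-1}P(\Omega_\infty\text{ is singular})$. Letting $t\to0$ completes the proof.

**Lemma A.6.** Assume Conditions 1–4. Let $\alpha$ have a prior under which the genes form independent groups of finitely many types. Suppose that the effects in a group of a given type are, up to a known shift, a random vector with a fixed dimension and law. Suppose also that the proportions of the types converge, and put

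$$J'=\lim n^{-1}\sum_jE\big[\Sigma(X_j)\{E(\rho_j\mid X,R)\}^2\big],$$

where the conditioning is on the full vectors $X$ and $R$. If $P(\alpha\in\mathcal A_G)\to1$, then every estimator satisfies

$$\lim_{c\to\infty}\liminf_{G\to\infty}\mathrm{Risk}_G(\check\beta;\mathcal A_G,c)\ge\bar\ell(J'^{-1}).$$

*Proof.* Let $\Phi_0$ be a vector of polynomials, and consider the path $(\beta+\vartheta,\ m-\Phi_0^T\vartheta)$. If the effects were observed, the law of a group would be differentiable in quadratic mean, with score $\sum_j\{Z_j-\Phi_0(X_j)\}\rho_j$. The actual score is its conditional expectation given $(Z,X,R)$. The experiment mixed over the prior is therefore locally asymptotically normal.

As $\Phi_0\to\Phi$ uniformly, the score of a group tends in $L^2$ to $\sum_jU_jE(\rho_j|X,R)$. Hence the information per observation tends to $J'$. The argument at (A.7) shows that $J'\ge\Omega_0^{-1}$.

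Since $\ell$ is bounded, the risk averaged over the prior exceeds the maximal risk over $\mathcal A_G$ by at most $o(1)$. Apply the local asymptotic minimax theorem and let $\Phi_0\to\Phi$.

We need one elementary fact. Suppose that $\xi$ has a fixed square-integrable law, and that the total variation distance between the laws of $(\xi,O_L)$ and $(\xi,O_L')$ tends to zero. Then

$$E\{E(\xi|O_L)\}^2-E\{E(\xi|O_L')\}^2\to0.\tag{A.8}$$

For bounded $\xi$, this follows by comparing the mean squared errors of bounded predictors. The general case follows by truncation.

The next lemma is the main step of the lower bound. It cuts a limit configuration into finite groups without revealing information at the cuts. The slowly varying cutoff is analogous to the localization used for Schrödinger operators (see Simon 1983).

**Lemma A.7.** Assume Conditions 1–4, and let $\pi$ be a limit profile. There are random multisets $\mathcal C_L\ni0$, $L=1,2,\dots$, each of bounded size, with the following properties.

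(a) Recentering $\mathcal C_L$ at a uniformly chosen one of its points preserves its law.

(b) The law $\pi_L$ of the view of $\mathcal C_L$ from $0$ converges to $\pi$.

(c) $J(\pi_L)\le J(\pi)+o(1)$.

*Proof.* Put

$$p(x)=K\{(|x|-L^4)_+/L^3\},\qquad p_u(x)=p(x-u).$$

Draw $(w,\mu)\sim\pi$ and, independently, $u$ with density proportional to $p$. Then $p_u(x)\to1$ in probability for each $x$, and Lemma A.1 gives

$$E\mu(p_u)\le CL^4.\tag{A.9}$$

If $w>0$, form $\mathcal C$ by keeping the root and keeping each other point $a_h$ of $\mu/w$ independently with probability $p_u(a_h)$. If $w=0$, let $\mathcal C$ consist of $0$ and $L^5$ independent draws from $p_u\mu/\mu(p_u)$. In both cases $\mathcal C$ is almost surely finite.

It is enough to prove (a)–(c) for $\mathcal C$. We may afterward replace $\mathcal C$ by $\{0\}$ when its size exceeds a sufficiently large $N_L$. This preserves (a) and (b), and it preserves (c) by (A.8).

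(a) We show that $E\sum_{x\in\mathcal C}\phi(\mathcal C)=E\sum_{x\in\mathcal C}\phi(\mathcal C-x)$ for all $\phi\ge0$. Taking $\phi(\mathcal C)=\phi_0(\mathcal C)/|\mathcal C|$ then proves (a).

The terms with $x=0$ agree. The remaining terms on the left equal the left side of (A.3) for

$$F(w,\mu,x)=\frac{1\{x\ne0\}}{\int p}\int p_u(0)\,p_u(x)\,\theta\,E\phi(\{0,x\}\cup\mathcal C')\,du.$$

If $w>0$, here $\theta=1/w$ and $\mathcal C'$ is the $p_u$-thinning of $\mu/w-\delta_0-\delta_x$. If $w=0$, here $\theta=L^5/\mu(p_u)$ and $\mathcal C'$ consists of $L^5-1$ draws.

This $F$ is homogeneous of degree $-1$. In $F(w,\mu^x,-x)$, substitute $u-x$ for $u$. The weight $p_u(0)p_u(x)\theta$ is unchanged, and the multiset is translated by $-x$. Thus (A.3) is the required identity.

(b) If $w>0$, dominated convergence shows that the sum of $K(a_h)$ over the discarded points tends to zero in probability.

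If $w=0$, put $\lambda=\mu(p_u)/L^5$, which tends to zero in probability by (A.9). For bounded continuous $\phi$, the sum $\lambda\sum_{x\in\mathcal C}K(x)\phi(x)$ has conditional mean $\lambda\phi(0)+\mu(K\phi p_u)$. Its conditional variance is at most $\lambda\|\phi\|_\infty^2$. It therefore tends to $\mu(K\phi)$ in probability. In both cases the view of $\mathcal C$ converges to $(w,\mu)$.

(c) Compare the construction with a second one, in which the weight $p_u(a)$ is replaced by $p_u(a+\bar\varepsilon_h-\bar\varepsilon_0)$. When $w=0$, this means drawing from $\tilde\mu$ weighted by $p_u$ of the position. The observed view produced by the second construction is a function of $O$ and of independent randomization.

For nonzero vectors in a Hilbert space,

$$\Big\|\frac v{\|v\|}-\frac{v'}{\|v'\|}\Big\|\le\frac{2\|v-v'\|}{\|v\|}.\tag{A.10}$$

The pair $(\sqrt{p(x)},\sqrt{1-p(x)})$ is the unit vector in the direction $(1,(|x|-L^4)_+/L^3)$. Hence

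$$\{\sqrt{p(x+y)}-\sqrt{p(x)}\}^2+\{\sqrt{1-p(x+y)}-\sqrt{1-p(x)}\}^2\le4L^{-6}y^2p(x).\tag{A.11}$$

If $w>0$, condition on the view, on $u$, and on all marks. The squared Hellinger distance between the two laws of the retained set is at most

$$4L^{-6}\sum_hp_u(a_h)(\bar\varepsilon_h-\bar\varepsilon_0)^2.$$

Its mean given the view and $u$ is at most $CL^{-6}\mu(p_u)/w$, which tends to zero in probability.

If $w=0$, condition on the view, on $u$, and on the mark of the root. Apply (A.10) to the square roots of the two unnormalized densities of a marked point, and use (A.11). The squared Hellinger distance for one draw is at most $CL^{-6}(1+\bar\varepsilon_0^2)$. For $L^5$ draws it is at most $CL^{-1}(1+\bar\varepsilon_0^2)$.

The two joint laws of the root mark and the resulting observed view are thus $o(1)$ apart in total variation. Apply (A.8) to $\xi=\{v^T\Sigma(X_{0i})v\}^{1/2}\rho_{0i}$, and apply Jensen's inequality to the second construction. This gives $\limsup v^TJ(\pi_L)v\le v^TJ(\pi)v$ for every $v\in\mathbb R^d$. As the matrices are bounded, (c) follows.

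### Proof of Theorem 2

Take $L$ so large that $\pi_L$ lies in the interior of $\mathcal N$. For each $N\ge2$, form $\lfloor G\,P(|\mathcal C_L|=N)/N\rfloor$ groups of size $N$. The remaining genes form groups of size one.

In each group, draw $\mathcal C_L$ conditionally on its size and assign its points to the genes in random order. Add a common shift $s\zeta$, where $\zeta\sim N(0,1)$ is drawn independently for each group. Finally, add known shifts so large that, with probability tending to one, different groups are at distance at least $G$.

Other groups then contribute at most $1/G$ to each sum $\sum_hK(\alpha_h-\alpha_g)$. By Lemma A.7(a) and the law of large numbers, $\pi_\alpha\to\pi_L$ in probability. Lemma A.6 therefore applies with $\mathcal A_G=\mathcal A(\mathcal N)$.

Fix a gene $g$ and remove the known shift. The data $(X,R)$ of its group are equivalent to the list $(P_{hg})_h$ together with $\bar R_g$. The list does not involve $\zeta$, and $\bar R_g$ is $s\zeta$ plus a variable independent of $\zeta$. As $s\to\infty$, replacing $\bar R_g$ by $s\zeta$ changes its joint law with the list and the marks by $o(1)$ in total variation.

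The order of the other genes in the list is uninformative. By Lemma A.7(a), the unordered list is the observed view of $\mathcal C_L$, conditioned on its size. Hence (A.8) gives $J'\to J(\pi_L)$ as $s\to\infty$. The lower bound follows from Lemma A.7(c) on letting $L\to\infty$.

Suppose that the upper bound failed. There would then be neighborhoods shrinking to $\pi$, constants $c_l$, and arbitrarily large $G_l$ at which the risk exceeds the bound by a fixed amount. Choose $G_l\to\infty$ so that $c_l/\sqrt{G_l}\to0$. The corresponding parameters satisfy $\pi_\alpha\to\pi$ and $m'\to m$ uniformly, which contradicts Theorem 1(b).

For the next two proofs, recall that $\gamma$ is the $N(0,\tau^2)$ density. Convolution with $\gamma$ is injective on tempered distributions, because its Fourier transform has no zeros.

**Lemma A.8.** Let $\Gamma$ be a random counting measure on $\mathbb R$ with $\Gamma(K)<\infty$ almost surely. Displace its points by independent $N(0,\tau^2)$ variables. The law of the result determines the law of $\Gamma$.

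*Proof.* Put $\mathcal L(b)=E\prod_{a\in\Gamma}\{1-b(a)\}$. The displaced process determines $\mathcal L(\phi*\gamma)$ whenever $0\le\phi\le1$.

Consider the space of continuous $b$ such that $b/K$ vanishes at infinity, with norm $\|b/K\|_\infty$. The functions $\phi*\gamma$, with $\phi$ continuous and compactly supported, are dense in it. Indeed, a functional annihilating them is a tempered signed measure whose convolution with $\gamma$ vanishes.

Let $b_0=K*\gamma$, which is bounded above and below by positive multiples of $K$, by (A.1). Take a continuous compactly supported $b$ with $0\le b\le1/2$, and let $0<t\le1/3$. Choose $\phi$ with $|\phi*\gamma-b|\le tb_0/2$, and set

$$b^{(z)}=(tK+z\phi)*\gamma.$$

For $z_0\in[0,1]$ we have $tb_0/2\le b^{(z_0)}\le1$. For complex $z$ sufficiently near $z_0$, it follows that $|b^{(z)}-b^{(z_0)}|\le b^{(z_0)}$, and so $|1-b^{(z)}|\le1$. Hence $\mathcal L(b^{(z)})$ is analytic in a neighborhood of $[0,1]$.

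This function is determined for small real $z$, where $0\le tK+z\phi\le1$. It is therefore determined at $z=1$. Letting $t\to0$ determines $\mathcal L(b)$. The Laplace functional of $\Gamma$ is thus known at small multiples of every nonnegative continuous compactly supported function, and this determines its law.

### Proof of Theorem 3

The intensities are independent labels, so $\psi_i$ does not depend on them and $J(\pi)=I^{-1}\sum_iE\psi_i^2\cdot\Sigma$. The variable $\varepsilon_{0i}-\bar\varepsilon_0$ is a function of $O$, and its covariance with $\rho_{0i}$ is $(I-1)/I$. Therefore

$$E\psi_i^2=\frac{I-1}{I\sigma^2}+E\Big(\psi_i-\frac{\varepsilon_{0i}-\bar\varepsilon_0}{\sigma^2}\Big)^2.\tag{A.12}$$

For normal errors, the last term is $\sigma^{-4}E\{E(\bar\varepsilon_0|O)\}^2=\{1-\kappa(\pi)\}/(I\sigma^2)$. This proves (a).

Suppose that the last term of (A.12) vanishes for all $i$, and put $\Delta=\varepsilon_{01}-\varepsilon_{02}$. For smooth compactly supported $\phi$,

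$$2E\phi'(\Delta)=E\{(\rho_{01}-\rho_{02})\phi(\Delta)\}=\sigma^{-2}E\{\Delta\phi(\Delta)\}.$$

Thus $\Delta$ is normal, and so is $\varepsilon$ by Cramér's decomposition theorem. It remains to show, for normal errors, that $E(\bar\varepsilon_0|O)=0$ exactly when $\pi$ is of Poisson type.

The event $\{w>0\}$ is determined by $O$, and (A.3) holds conditionally on it and on its complement. We treat the two cases separately.

- If $w>0$, let $\Gamma=\mu/w-\delta_0$, and let $\Xi$ be $\Gamma$ with its points displaced by the $\bar\varepsilon_h$.
- If $w=0$, let $\Gamma=\mu$ and $\Xi=\mu*\gamma$, both regarded up to a positive factor.

In either case $\Xi$ is independent of $\bar\varepsilon_0$. The observed view consists of $\Xi^{\bar\varepsilon_0}$ together with independent labels, namely intensities and within-gene contrasts. If $\pi$ is of Poisson type, then $\Xi$ is stationary. Hence $O$ is independent of $\bar\varepsilon_0$, and $\kappa(\pi)=1$.

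Conversely, suppose $E(\bar\varepsilon_0|O)=0$. For bounded continuous $\phi$, let $b(s)=E\phi(\Xi^s)$. For every $t$,

$$0=E\{\bar\varepsilon_0\,\phi(\Xi^{\bar\varepsilon_0+t})\}=\tau^2(b*\gamma)'(t).$$

So $b$ is constant and $\Xi$ is stationary. Then $\Gamma$ is stationary too, by Lemma A.8 if $w>0$ and by injectivity of the convolution if $w=0$.

Define

$$\mathcal M(F)=E\sum_{x\in\Gamma}F(\Gamma-\delta_x,x)\quad(w>0),\qquad \mathcal M(F)=E\int F(\mu,x)\,\mu(dx)\quad(w=0),$$

where in the second case $F$ is homogeneous of degree $-1$. By (A.3), $\mathcal M$ is invariant under $(\xi,x)\mapsto(\xi^x,-x)$. By stationarity, it is invariant under $(\xi,x)\mapsto(\xi^t,x-t)$. Applying the first map, then the second, then the first again shows invariance under

$$(\xi,x)\mapsto(\xi,x+t).\tag{A.13}$$

If $w=0$, take $F=\phi(\mu)b(x)/\mu(K)$ with $\phi$ scale invariant. Then (A.13) gives $\mu(b)=\mu\{b(\cdot+t)\}$ almost surely for each continuous compactly supported $b$ and each $t$. Using countable dense sets of $b$ and $t$, we conclude that $\mu$ is a multiple of Lebesgue measure.

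If $w>0$, we finish with a classical argument for mixed Poisson processes (cf. Kallenberg 1973). Condition on the number of points of $\Gamma$ in $[-L,L]$, and list them in random order. By (A.13), the first is uniform on this interval and independent of the others. By exchangeability they are iid uniform. For $0\le b\le1$ supported in $[-L,L]$, it follows that

$$E\prod_{a\in\Gamma}\{1-b(a)\}=E\Big(1-\frac1{2L}\int b\Big)^{\Gamma[-L,L]}.$$

Along a subsequence, $\Gamma[-L,L]/(2L)$ converges in law to some $\lambda\in[0,\infty]$. For $\int b>0$, the right side then tends to $E\exp(-\lambda\int b)$. Scaling $b$ down to zero shows that $\lambda<\infty$ almost surely. Hence $\Gamma$ is Poisson with random intensity $\lambda$.

### Proof of Theorem 4

For the lower bound, draw the effects iid from a law $H$ with $H\{0\}>1-\delta$. Then $P(\alpha\in\mathcal A_\delta)\to1$. Lemma A.6 applies, and the calculation in (A.12) gives $J'=(I-\kappa_H)\Sigma/(I\sigma^2)$. The Bayes risk $\kappa_H$ is nonnegative and concave in $H$. Mixing with a small additional atom at $0$ therefore shows that its supremum over these $H$ is $\kappa^*(\delta)$.

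For the upper bound, by Lemma A.1 and Theorems 1(b) and 3(a), it suffices to show that $\kappa(\pi)\le\kappa^*(\delta)$ for every limit $\pi$ of profiles from $\mathcal A_\delta$. Pass to a subsequence along which $H_G$ converges vaguely to $\theta H$, where $H$ is a probability distribution. Then $\theta H\{0\}\ge1-\delta$.

Let $\mathcal E$ be the event that $w=0$ and $\mu$ is proportional to $H^a$ for some $a$. Such an $a$ is unique. Since $K$ vanishes at infinity, the view from a gene whose effect tends to $a$ converges to $(0,H^a/H^a(K))$. Hence $\pi(\mathcal E)\ge\theta$.

Apply (A.3) with $F=1_{\mathcal E}\,\phi(a)/\mu(\mathbb R)$. This shows that $a\sim H$ conditionally on $\mathcal E$. By injectivity of convolution with $\gamma$, the observed view determines whether $\mathcal E$ occurs. On $\mathcal E$ it also determines $a+\bar\varepsilon_0$. Predicting $\bar\varepsilon_0$ by zero outside $\mathcal E$, we obtain

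$$\kappa(\pi)\le\pi(\mathcal E)\kappa_H+1-\pi(\mathcal E)\le\theta\kappa_H+1-\theta.$$

The law $\theta H+(1-\theta)N(0,s^2)$ is allowed in the definition of $\kappa^*(\delta)$. By concavity,

$$\kappa^*(\delta)\ge\theta\kappa_H+(1-\theta)\frac{s^2}{s^2+\tau^2}.$$

Letting $s\to\infty$ completes the proof.
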